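# On the Non-Emptiness of Multiple-Output Regression Quantile Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paindaveine and Šiman (2011) observed that, with $m$ responses and $p$ regressors (intercept included), directional regression quantile regions are non-empty up to the order $1/(m+p)$. For a single response, this bound can be replaced by $1/2$. We show that it cannot be improved for any $m\ge2$ and $p\ge2$. Indeed, an arbitrarily small contamination brings the regions close to the halfspace depth regions of the joint distribution. The finite-sample threshold is $\lceil n/(m+p)\rceil/n$, for $n\ge(m+p)^3$ and orders $\tau\le1/2$ with $n\tau$ non-integer. We then fix the covariate distribution and find the exact worst-case order at which the cut at a given covariate value becomes empty. At the mean of a Gaussian design, this order is asymptotically $1/(2m)$ as $m\to\infty$. For the whole region and log-concave designs, the threshold is $(1+o(1))/m$, uniformly in $p$. This follows from a centerpoint theorem for distributions with a log-concave marginal. The population results on quantile regions assume a density with connected support and a finite mean.

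*Key words:* Multiple-output regression, Quantile regression, Halfspace depth, Centerpoint theorem, Quantile crossing, Log-concave distribution

*2020 MSC:* 62H05, 62J05, 52A35

## 1. Introduction.

### 1.1. Regression quantile regions.

A natural way to extend the regression quantiles of Koenker and Bassett [11] to a vector of responses is to fit one quantile hyperplane in each direction of the response space and intersect the resulting upper halfspaces. Kong and Mizera [12] and Hallin, Paindaveine, and Šiman [7] proposed two versions of this idea. Paindaveine and Šiman [15], hereafter PŠ11, developed the projection version in the regression setting and proved that both yield the same population regions.

These regions are meant to be read through their cuts at fixed covariate values. The deepest cuts describe the trend, and the outer ones describe dispersion. But each hyperplane is fitted separately, so that a cut, or even a whole region, may be empty. It is therefore important to know up to which order the method is guaranteed to produce something.

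### 1.2. Two known bounds.

Let $m$ be the number of responses and $p$ the number of regressors, intercept included. Section 4.2.2 of PŠ11 notes that regression quantile regions contain the halfspace depth regions of the joint distribution of covariates and responses. By Rado's centerpoint theorem [16], they are non-empty up to the order
$$1/(m+p). \tag{1.1}$$
For $m\ge2$, we know of no improvement in the later literature. Local versions of the regions were studied in [6], and the centerpoint theorem of [2] concerns a different notion, the depth of a regression hyperplane.

There are good reasons to expect (1.1) to be crude. Quantile hyperplanes of a given order form a family with only $m-1$ parameters, while halfspace depth uses all directions of $\mathbb R^{m+p-1}$. Moreover, Bassett and Koenker [3] showed that single-output regression quantiles do not cross at the mean of the design. For $m=1$, the cut at the mean is thus non-empty at all orders below $1/2$, whatever $p$. This suggests $1/(m+1)$ as the general threshold.

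### 1.3. Our contribution.

We show that the single-output case is an exception. Let $m,p\ge2$, and consider distributions satisfying Assumption (A) of PŠ11, recalled below.

(i) The bound (1.1) is optimal. More strongly, every distribution is close in total variation to one whose regression quantile regions are squeezed between joint depth regions of nearly equal orders. For $n\ge(m+p)^3$, we also find exactly which orders $\tau\le1/2$, with $n\tau$ non-integer, allow an empty sample region.

(ii) For each covariate distribution and each covariate value, we determine the exact worst-case threshold for the cut. It is explicit for Gaussian designs. With two responses, the threshold at the mean is then about $0.246$ rather than $1/3$.

(iii) For Gaussian and other log-concave designs, the threshold for the whole region lies between $(1-C/\log m)/m$ and $1/(m+1)$, where $C$ is an absolute constant. Such covariates thus cost asymptotically nothing as $m\to\infty$, however many there are.

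Section 2 fixes the notation. Section 3 treats arbitrary designs, and Section 4 treats prescribed ones. Proofs are collected in the Appendix.

## 2. Quantile regions, cuts, and halfspace depth.

Let $Y$ be the $m$-vector of responses and $X=(1,W')'$ the $p$-vector of regressors. Put $Z=(W',Y')'$ and $d=m+p-1$. We call the distribution of $W$ the *design*, and write $\rho_\tau(t)=t(\tau-\mathbb I_{[t<0]})$.

**Definition 2.1.** *Let $\tau\in(0,1)$. An affine function $r(w,y)=u'y-a'(1,w')'$ with $u\neq0$ is a $\tau$-quantile residual in direction $u$ if $a$ minimizes $\mathrm E[\rho_\tau(u'Y-a'X)]$. The region $R(\tau)=R(\tau,\mathrm P)$ is the intersection of the upper halfspaces $\{r\ge0\}$ over all such residuals. Its cut at $w$ is $R_w(\tau)=\{y:(w',y')'\in R(\tau)\}$.*

Positive multiples of a residual are residuals, so this is the region $R_{\rm proj}(\tau)$ of PŠ11. We denote its sample version by $R^{(n)}(\tau)$.

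ASSUMPTION (A). *The distribution has a Lebesgue density, a connected support, and a finite mean.*

Under Assumption (A), $R(\tau)$ is also the region of [7], by Theorem 4.3 of PŠ11. Our population results therefore apply to both concepts.

The usual subgradient condition (see [10]) says that an affine function $r$ with $u\ne0$ is a $\tau$-quantile residual if and only if some random variable $F$ satisfies
$$\mathbb I_{[r(Z)<0]}\le F\le\mathbb I_{[r(Z)\le0]}\qquad\text{and}\qquad \mathrm E[FX]=\tau\,\mathrm E[X]. \tag{2.1}$$

Let $HD(z,\mathrm P)$ be the infimum of the probabilities of the closed halfspaces containing $z$, and let $D(\tau,\mathrm P)=\{z:HD(z,\mathrm P)\ge\tau\}$. If a residual has $r(z)<0$, then $HD(z,\mathrm P)\le\mathrm P[r(Z)\le r(z)]\le\tau$. Under Assumption (A), the last inequality is strict because the support is connected. Hence
$$\{z:HD(z,\mathrm P)>\tau\}\subset R(\tau),\qquad\text{and, under (A),}\quad D(\tau,\mathrm P)\subset R(\tau). \tag{2.2}$$
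Every distribution on $\mathbb R^d$ has a point of depth at least $1/(d+1)$ [16], which gives (1.1).

## 3. Arbitrary designs.

### 3.1. The population case.

With two or more responses, the inclusion (2.2) is nearly an equality on a dense set of distributions.

**Theorem 3.1.** *Let $m,p\ge2$ and $\varepsilon\in(0,1/2)$, and let $\mathrm P$ satisfy Assumption (A). There is a distribution $\mathrm Q$ satisfying Assumption (A), with $\sup_B|\mathrm P[B]-\mathrm Q[B]|\le\varepsilon$, such that*
$$D(\tau,\mathrm Q)\subset R(\tau,\mathrm Q)\subset D(\tau-\varepsilon,\mathrm Q)\qquad\text{for all }\tau\in(\varepsilon,1-\varepsilon).$$

**Corollary 3.1.** *Let $m,p\ge2$. The region $R(\tau)$ is non-empty for every distribution satisfying Assumption (A) if and only if $\tau\le1/(m+p)$.*

It is well known that leverage points can dictate the slope of one regression quantile; see [8]. The point here is that slopes in any finite number of non-parallel directions can be dictated *independently*. Take two equal masses with opposite covariates. When $m\ge2$, their responses can be chosen so that exactly one of the prescribed hyperplanes separates them. The pair then changes the covariate moments in (2.1) for that hyperplane only.

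### 3.2. The sample case.

By (2.2), $R^{(n)}(\tau)$ is non-empty whenever $n\tau<\lceil n/(m+p)\rceil$. This cannot be improved by even one observation.

**Theorem 3.2.** *Let $m,p\ge2$ and $n\ge(m+p)^3$. Let $\tau\le1/2$, with $n\tau$ not an integer. Then $R^{(n)}(\tau)$ is non-empty for every sample of size $n$ if and only if*
$$n\tau<\lceil n/(m+p)\rceil.$$
*If this inequality fails, there is a non-empty open set of samples in which $m+p$ upper $\tau$-quantile halfspaces, each with $d$ observations on its boundary, have an empty intersection.*

This open set contains samples in general position. For those, the halfspaces in the theorem are critical in the sense of PŠ11. Their Theorem 4.4 then shows that the sample region of [7] is empty as well.

## 4. Prescribed designs.

The examples above rely on leverage points. We now fix the design and leave only the conditional distribution of the response free.

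### 4.1. Cuts.

For $w\in\mathbb R^{p-1}$, define
$$\tau_m(w)=\frac1{m+1}\,\inf_{H,f}\big\{\mathrm P[W\in H]+m\,\mathrm E[f(W)]\big\}. \tag{4.1}$$
Here $H$ is either $\mathbb R^{p-1}$ or an open halfspace containing $w$, and $f:\mathbb R^{p-1}\to[0,1]$ is a measurable function with
$$\mathrm E\big[(W-\mathrm E[W])\,(\mathbb I_{[W\in H]}+mf(W))\big]=0. \tag{4.2}$$

**Theorem 4.1.** *Let $m,p\ge2$. Fix a design satisfying Assumption (A) and a point $w$. Consider the joint distributions that have this design and satisfy Assumption (A).*

*(i) If $\tau<\tau_m(w)$, then $R_w(\tau)$ is non-empty for all of them.*

*(ii) If $\tau>\tau_m(w)$, then $R_w(\tau)$ is empty for one of them.*

*(iii) If $\tau>1/(m+1)$, then $R(\tau)$ is empty for one of them.*

**Corollary 4.1.** *Let $m,p\ge2$. If the design is non-degenerate Gaussian and $w$ is at Mahalanobis distance $\Delta$ from its mean, then*
$$\tau_m(w)=\frac{\Phi(-\Delta)+m\,\Phi\big(-\sqrt{\Delta^2+2\log m}\,\big)}{m+1},$$
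*where $\Phi$ is the standard normal distribution function.*

For $m=2$ and $\Delta=0,1,2$, the threshold is about $0.246$, $0.094$, and $0.014$. At the mean, it is asymptotic to $1/(2m)$ as $m\to\infty$.

For general designs, nothing survives of the guarantee at the mean from [3]. For $\alpha<1/3$, take a mixture of three normal distributions on the line, with weights $\alpha,\alpha,1-2\alpha$, means $2/\alpha,-1/\alpha,-1/(1-2\alpha)$, and common variance $\sigma^2$. This design has mean zero. Let $H=(-1/2,\infty)$ and let $f$ be the indicator of the left tail that ensures (4.2). Then $\tau_m(0)\le\alpha+o(1)$ as $\sigma\to0$. So, with two responses and one covariate, the cut at the mean can be empty at an arbitrarily small order.

### 4.2. Whole regions.

We now consider designs with the following regularity property.

ASSUMPTION (B). *The vector $W$ has a finite non-singular covariance matrix. After $W$ is standardized, its orthogonal projection onto any subspace of any dimension $t\ge1$ has a density bounded by $L^t$.*

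Gaussian designs satisfy this with $L=(2\pi)^{-1/2}$. All log-concave densities satisfy it with an absolute constant $L$, by Klartag and Lehec's solution of the slicing problem [9]. So do designs with independent components whose standardized densities are bounded, with $L$ proportional to that bound [17].

**Theorem 4.2.** *For each $L$, there is a constant $C$ with the following property. For all $m,p\ge2$ and every distribution $\mathrm P$ whose design satisfies Assumption (B),*
$$\sup_z HD(z,\mathrm P)\ \ge\ \frac1m\Big(1-\frac C{\log m}\Big). \tag{4.3}$$
*In particular, if $\mathrm P$ satisfies Assumption (A), then $R(\tau)$ is non-empty for every $\tau$ below the right-hand side.*

By Theorem 4.1(iii), the leading term is optimal for each design satisfying (A) and (B). The bound cannot be obtained from a cut chosen in advance, since Corollary 4.1 limits that approach to about $1/(2m)$ for Gaussian designs.

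Rado's theorem assumes nothing about the distribution, while Grünbaum's inequality [5, 14] gives depth $1/e$ when the whole distribution is log-concave. In (4.3), only a marginal is restricted. A different intermediate setting, that of the mixed-integer points of a convex body, is studied in [4].

Theorem 4.2 rests on a Helly-type statement. An infeasible linear system may need about $m+p$ inequalities to exclude all covariate values, but $(1+o(1))m$ of them already exclude most.

**Lemma 4.1.** *Let $W\in\mathbb R^q$ be standardized and satisfy Assumption (B). Let $v_j=(g_j',u_j')'\in\mathbb R^q\times\mathbb R^{m+1}$ be finitely many non-zero vectors with sum zero. Put $K=12(m+1)$ and $t=\lceil4(K+2)/\log_2m\rceil$. If $m$ exceeds an absolute constant, there is an index set $I$ with $|I|\le m+1+t$ such that*
$$\mathrm P\big[\text{some }y\text{ satisfies }g_j'W+u_j'y>0\text{ for all }j\in I\big]\le\pi eL\,m^{1/4}/\sqrt t.$$

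The proof first reduces the system to $K$ inequalities. This step borrows from cutting-plane methods the idea of adding a central cut and dropping a weak constraint; see Vaidya [18]. A counting argument then extracts a subsystem whose consequences for $W$ fill a cone with a large solid angle.

We do not know whether the error term in (4.3) is optimal. Nor do we know the exact whole-region threshold for a Gaussian design and fixed $m$. For $m=2$, our results place it between $0.246$ and $1/3$ for every $p$.

## A. Appendix.

PROOF OF THEOREM 3.1. Put $\eta=\varepsilon/4$ and choose $B$ with $\mathrm P[\|Z\|\ge B]<\eta$.

*Step 1: finitely many directions suffice.* There is a $\delta\in(0,1/2]$ such that every finite $\delta$-net $\mathcal N$ of the unit sphere of $\mathbb R^d$ satisfies
$$\min_{b\in\mathcal N}\mathrm P[b'Z\le b'z]\le HD(z,\mathrm P)+\eta\qquad\text{for all }z. \tag{A.1}$$
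For $\|z\|\le2B$, this follows from the uniform continuity of $(b,z)\mapsto\mathrm P[b'Z\le b'z]$ on a compact set. For $\|z\|>2B$, take $b\in\mathcal N$ within $1/2$ of $-z/\|z\|$. Then $b'z\le-B$, so the probability is below $\eta$.

Fix a $(\delta/2)$-net $b_j=(g_j',u_j')'$, $j=1,\dots,N$, where $u_j\in\mathbb R^m$. Since $m\ge2$, we may choose the $u_j$ non-zero and pairwise non-parallel.

*Step 2: the contaminating distribution.* We construct a centrally symmetric integrable vector $G$, with an everywhere positive density, whose covariate part $G_W$ satisfies
$$\mathrm E[G_W\operatorname{sign}(b_j'G)]=0,\qquad j=1,\dots,N. \tag{A.2}$$
Let $G^0$ be standard normal and put $c_j=\mathrm E[G^0_W\operatorname{sign}(b_j'G^0)]$. Take a point of $u_j^\perp$ that lies on no other $u_i^\perp$, and move it slightly along $\pm u_j$. This gives points $y_j^\pm$ with $\pm u_j'y_j^\pm>0$, such that $u_i'y_j^+$ and $u_i'y_j^-$ have the same non-zero sign for each $i\ne j$.

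For large $T$, the sign of $b_i'z$ equals that of $u_i'y_j^\pm$ throughout the unit ball centered at $(\mp Nc_j,Ty_j^\pm)$, for all $i,j$. Let $G^1$ follow the equal mixture of the uniform distributions on these $2N$ balls. In $\mathrm E[G^1_W\operatorname{sign}(b_i'G^1)]$, each pair $j\ne i$ cancels, and the pair $i$ contributes $-c_i$. Mixing $G^0$ and $G^1$ equally and multiplying by an independent random sign gives $G$.

The function $h(b)=\mathrm E|b'G|/2$ is a strictly convex norm, since $G$ has a positive density. By symmetry, $h(b)=\mathrm E[\rho_\tau(b'G)]$ for every $\tau$. By (A.2), $b_j$ is the unique minimizer of $h$ among vectors with response part $u_j$.

*Step 3: rescaling.* Let $\mathrm Q$ be the mixture of $\mathrm P$, with weight $1-\eta$, and of the distribution of $MG$, with weight $\eta$. It satisfies Assumption (A) and is within $\eta$ of $\mathrm P$ in total variation.

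For $\tau\in(\varepsilon,1-\varepsilon)$, let $\hat b_j'z-\hat a_j$ be a $\tau$-quantile residual of $\mathrm Q$ in direction $u_j$. Since $\mathrm Q[\hat b_j'Z<\hat a_j]=\tau$ and $\mathrm Q[\|Z\|\ge B]<2\eta$, we have $|\hat a_j|\le B\|\hat b_j\|$. Comparing its loss with that of $b_j'z$, and using that $\rho_\tau$ is non-negative and 1-Lipschitz, we get
$$\eta\big(Mh(\hat b_j)-B\|\hat b_j\|\big)\le\mathrm E_{\mathrm P}\|Z\|+\eta Mh(b_j).$$
As $M\to\infty$, the $\hat b_j$ therefore stay bounded and $h(\hat b_j)\le h(b_j)+O(1/M)$, uniformly in $\tau$. Hence $\hat b_j\to b_j$ uniformly in $\tau$. Fix $M$ so large that the normalized $\hat b_j$ always form a $\delta$-net.

If $z\in R(\tau,\mathrm Q)$, then $\mathrm Q[\hat b_j'Z\le\hat b_j'z]\ge\tau$ for all $j$. By (A.1), $HD(z,\mathrm P)\ge\tau-2\eta$, and so $HD(z,\mathrm Q)\ge\tau-3\eta$. The other inclusion is (2.2). □

PROOF OF COROLLARY 3.1. Sufficiency was recalled in Section 2. Let $\tau>1/(d+1)$. Mix equally the uniform distributions on small balls around the vertices of a simplex, and add a normal component of small weight. The resulting $\mathrm P$ satisfies Assumption (A). Every point has some barycentric coordinate at least $1/(d+1)$, and the halfspace defined by that inequality meets only one ball. Thus $\sup_zHD(z,\mathrm P)<\tau$ if the normal weight is small. Apply Theorem 3.1 with $\varepsilon$ such that $\sup_zHD(z,\mathrm P)+2\varepsilon<\tau<1-\varepsilon$. □

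PROOF OF THEOREM 3.2. Only the construction remains to be given. Put $k=d+1$ and write $n\tau=\ell+\theta$, with $\ell$ an integer and $0<\theta<1$. Then $k^2\le n/k\le\ell\le n/2$.

Identify $\mathbb R^d$ with the polynomials $z(x)$ of degree less than $d$, where $d\ge3$. The responses are the first $m$ coefficients. Let $\pi z$ collect the coefficients of degree at least two. These include all covariates, so it suffices to verify (2.1) with $\pi Z$ in place of $W$.

Choose positive $\omega_1,\dots,\omega_d$ with sum one and $c:=\sum_j\omega_j(j-1)^2<1$. Define
$$r_j(z)=z(j)\quad(1\le j\le d),\qquad r_0(z)=-1-\sum_{j=1}^d\omega_jz(j).$$
These functions have non-zero response parts and form a basis of the affine functions. The halfspaces $\{r_j\ge0\}$ have an empty intersection. Every strict sign pattern of $(r_0,\dots,r_d)$ with at least one negative sign occurs.

*Ordinary observations.* Put $N=d^2+d+1$. Choose subsets $B_0,\dots,B_d$ covering $\{1,\dots,n-N\}$, with
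$$|B_0|=\ell-d^2-1,\qquad|B_1|=\ell-d,\qquad|B_j|=\ell\quad(j\ge2).$$
This is possible because the sizes lie in $[0,n-N]$ and add up to $k\ell-N\ge n-N$. For $i\le n-N$, choose $Z_i$ with $r_j(Z_i)<0$ if $i\in B_j$ and $r_j(Z_i)>0$ otherwise. Put $s=\sum_{i\le n-N}\pi Z_i$ and $s_j=\sum_{i\in B_j}\pi Z_i$.

*Outlying observations.* Let $w^\circ=\pi(x^2)$. For a large $M$, solve the following equations for $w_0,\dots,w_d,w_*$:
$$\begin{aligned}
s+d\textstyle\sum_{j=0}^dw_j+w_*&=Mw^\circ,\\
s_0+d\textstyle\sum_{j=1}^dw_j+w_*+\theta w_0&=\tau Mw^\circ,\\
s_1+dw_0+\theta w_1&=\tau Mw^\circ,\\
s_j+\theta w_j&=\tau Mw^\circ\qquad(2\le j\le d).
\end{aligned}\tag{A.3}$$
The difference of the first two equations determines $w_0$, and the other unknowns follow. We find $w_j=M\alpha_jw^\circ+O(1)$ for $j\in\{0,\dots,d,*\}$, where
$$\alpha_0=\frac{1-\tau}{d-\theta}>0,\qquad\alpha_1=\frac{\tau-d\alpha_0}\theta<0,\qquad\alpha_j=\frac\tau\theta>0\quad(2\le j\le d).$$
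The sign of $\alpha_1$ comes from $d\alpha_0>1-\tau\ge\tau$.

Choose points $z_j$ with $\pi z_j=w_j$, of the form
$$\begin{aligned}
z_0&=M\alpha_0\big((x-1)^2-c\big)+O(1),\\
z_1&=M\alpha_1(x-1)(x-d-1)+O(1),\\
z_j&=M\alpha_j(x-j)^2+O(1)\qquad(2\le j\le d),\\
z_*&=M(\alpha_*x^2+|\alpha_*|d^2+1)+O(1).
\end{aligned}$$
A bounded change of the constant coefficients ensures $r_j(z_j)=0$ for $0\le j\le d$. For large $M$, evaluating the polynomials at $1,\dots,d$ gives the remaining signs:

- at $z_1,\dots,z_d,z_*$, the function $r_0$ is negative;
- at $z_0$, the function $r_1$ is negative;
- all other values $r_i(z_j)$ with $i\ne j$ are positive.

Replace each of $z_0,\dots,z_d$ by $d$ affinely independent points of $\{r_j=0\}$ with mean $z_j$, close enough to keep these signs. Together with $z_*$, these are the remaining $N$ observations.

Each $r_j$ is now negative at exactly $\ell$ observations and zero at exactly $d$. Give the latter the weight $F=\theta/d$. The weights then sum to $n\tau$, and (A.3) is the rest of (2.1). So every $r_j$ is a $\tau$-quantile residual, and $R^{(n)}(\tau)$ is empty.

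*Stability.* Perturb the sample slightly, and move each $r_j$ continuously so that it still vanishes at its $d$ observations. Their regressor vectors span $\mathbb R^p$, because $r_j$ has a non-zero response part. Hence (2.1) remains solvable with weights in $(0,1)$. The constant $-1$ still has positive coordinates in the basis $r_0,\dots,r_d$, so the intersection stays empty. □

PROOF OF THEOREM 4.1. (i) Suppose that $R_w(\tau)$ is empty. The halfspaces in the $2m$ semiaxial directions have a bounded cut. By compactness and Helly's theorem, at most $m+1$ halfspaces already have an empty cut. Farkas' lemma then gives residuals $r_1,\dots,r_k$, with $k\le m+1$, such that $\ell=-\sum_jr_j$ depends only on the covariates and $\ell(w)>0$.

Let $H=\{\ell>0\}$, and let $N$ count the $j$ with $r_j(Z)<0$. We have $1\le N\le k$ if $W\in H$, and $0\le N\le k-1$ otherwise. Thus
$$f(W)=\big(\mathrm E[N\mid W]-\mathbb I_{[W\in H]}+(m+1-k)\tau\big)/m$$
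takes values in $[0,1]$. Summing (2.1) over $j$ gives $\mathrm E[NX]=k\tau\mathrm E[X]$, and hence
$$\mathrm E\big[(\mathbb I_{[W\in H]}+mf(W))X\big]=(m+1)\tau\,\mathrm E[X]. \tag{A.4}$$
This implies (4.2) and $\tau\ge\tau_m(w)$.

(ii) and (iii). We first find a pair $(H,f)$ satisfying (A.4) with $0<f<1$. If $\tau>1/(m+1)$, take $H=\mathbb R^{p-1}$ and $f=((m+1)\tau-1)/m$. Otherwise, take an admissible pair $(H,f_0)$ whose value in braces in (4.1) is below $(m+1)\tau\le1$. A proper convex combination of $\mathbb I_H+mf_0$ and the constant $3/2$ has mean $(m+1)\tau$. Since $m\ge2$, it has the form $\mathbb I_H+mf$ with $0<f<1$.

Write $H=\{\ell>0\}$ with $\ell$ affine, taking $\ell=1$ if $H$ is the whole space. Let $u_0,\dots,u_m$ be the vertices of a regular simplex centered at the origin of $\mathbb R^m$. For $\sigma=\pm1$, let $N_\sigma(y)$ count the $j$ with $u_j'y<\sigma/(m+1)$. The vector $(u_j'y)_j$ ranges over all vectors with sum zero. So $N_1$ takes exactly the values $1,\dots,m+1$, and $N_{-1}$ the values $0,\dots,m$, each on a set with non-empty interior.

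Given $W$, let $N-\mathbb I_{[W\in H]}$ be binomial with parameters $m$ and $f(W)$. Given $W$ and $N$, draw $Y_0$ from the standard normal distribution conditioned on $N_{\operatorname{sign}\ell(W)}(Y_0)=N$. Put $Y=|\ell(W)|Y_0$. Almost surely, $Y$ has an everywhere positive conditional density given $W$, and $\mathrm E[\|Y\|\mid W]$ is at most a constant times $|\ell(W)|$. So Assumption (A) holds.

Exactly $N$ of the functions $r_j=u_j'y-\ell/(m+1)$ are negative at $Z$. By the symmetry of the simplex,
$$\mathrm P[r_j(Z)<0\mid W]=\frac{\mathbb I_{[W\in H]}+mf(W)}{m+1}.$$
By (A.4) and (2.1), each $r_j$ is a $\tau$-quantile residual. Since $\sum_jr_j=-\ell$, the cut at every point of $H$ is empty. □

PROOF OF COROLLARY 4.1. By affine invariance, take $W$ standard normal, and let $\phi=\Phi'$. An admissible halfspace is $\{\xi>s\}$, where $\xi$ is a unit projection of $W$. The possible values of $s$ are exactly those below $\Delta$.

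Put $t=\sqrt{s^2+2\log m}$, so that $t>|s|$ and $m\phi(t)=\phi(s)$. Then $f_*=\mathbb I_{[\xi<-t]}$ satisfies (4.2). Any other admissible $f$ satisfies $\mathrm E[\xi(f-f_*)]=0$, and $(f-f_*)(\xi+t)\ge0$ pointwise. Hence $\mathrm E[f]\ge\mathrm E[f_*]$.

The optimal value for this halfspace is therefore $v(s)=\Phi(-s)+m\Phi(-t)$. We have $v'(s)=-\phi(s)(1+s/t)<0$. Also $v(-\infty)=1$, which is the optimal value for $H=\mathbb R^{p-1}$. So the infimum is $v(\Delta)$. □

The remaining proofs use three published results. The *statistical dimension* of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=\mathrm E\|\Pi_{\mathcal C}G\|^2$, where $G$ is standard normal and $\Pi_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$. It does not depend on the ambient space.

**(F1)** Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ ([5]; [14, Lemma 5.12]).

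**(F2)** Let $\mathcal C\subset\mathbb R^N$ be a closed convex cone, and let $E$ be a uniformly random subspace of codimension $c$. If $\delta(\mathcal C)\ge c+5\sqrt N$, then $\mathcal C\cap E\ne\{0\}$ with probability at least $1/2$ ([1, Theorem I], with $\eta=1/2$).

**(F3)** Let $f,g\ge0$ be Borel functions on $\mathbb R^t$ with $f(x)g(\xi)\le e^{-x'\xi}$ for all $x,\xi$. If $f$ is a probability density with mean zero, then $\int g\le(2\pi)^t$ ([13, Theorem 2]).

For vectors $v_j=(g_j',u_j')'$ and an index set $J$, write
$$\mathcal C_J=\Big\{\sum_{j\in J}\lambda_jg_j:\ \lambda_j\ge0,\ \sum_{j\in J}\lambda_ju_j=0\Big\}.$$

**Lemma A.1.** *Let $v_1,\dots,v_k\in\mathbb R^q\times\mathbb R^s$ have sum zero. Assume that any $k-1$ of them are linearly independent and that the $u_j$ span $\mathbb R^s$. If $K$ is an integer with $\max(2,12s)\le K<k$, then $\delta(\mathcal C_J)\ge K/(32e)$ for some $J$ with $|J|=K$.*

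PROOF. Let $\mu$ be the measure $\varphi(w)\,dw\,dy$ on $\mathbb R^q\times\mathbb R^s$, where $\varphi$ is the standard normal density on $\mathbb R^q$. Put
$$\mathcal K_J=\{z:v_j'z\ge0\text{ for all }j\in J\}.$$
For $|J|\le K$, this cone has a non-empty interior. If the $u_j$, $j\in J$, positively span $\mathbb R^s$, then $\|y\|$ is at most a constant times $\|w\|$ on $\mathcal K_J$, and $\mu(\mathcal K_J)<\infty$. Otherwise, $\mathcal K_J$ contains a half-cylinder in a direction $(0,y)$ and has infinite measure. By Steinitz's theorem, at most $2s$ of the $u_j$ suffice to positively span $\mathbb R^s$.

Choose $J$ with $|J|=K$ minimizing $\mu(\mathcal K_J)$. The minimum is finite and positive. Let $\nu$ be the normalized restriction of $\mu$ to $\mathcal K_J$, and let $\bar z=(\bar w',\bar y')'$ be its mean.

*Step 1: every constraint matters.* We claim that, for each $j\in J$,
$$\mu(\mathcal K_J)\le(1-1/e)\,\mu(\mathcal K_{J\setminus\{j\}}). \tag{A.5}$$
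We may assume that the right-hand side is finite. The $\mu$-barycenter $z^*$ of $\mathcal K_{J\setminus\{j\}}$ is interior to that cone. As the $v_i$ sum to zero, some $i\notin J\setminus\{j\}$ has $v_i'z^*\le0$. By (F1), adding constraint $i$ removes at least a fraction $1/e$ of the measure. The minimality of $J$ gives (A.5).

*Step 2: the mean is far from the origin.* Define
$$h_j(x)=\frac1{\mu(\mathcal K_J)\|v_j\|}\int_{\mathcal K_{J\setminus\{j\}}\cap\{v_j'z=x\}}\varphi(w),$$
where the integral is with respect to surface measure. Each slice is a translate of a facet of $\mathcal K_J$, so $h_j$ is finite and positive. By Prékopa's theorem, it is log-concave. On $[0,\infty)$, it is the density of $v_j'z$ under $\nu$.

Log-concavity gives $h_j(x)h_j(b)\le h_j(0)h_j(x+b)$ for $x\le0\le b$. Integrating over $x\in(-T,0)$, with $a_T=\int_{-T}^0h_j$, yields $a_Th_j(b)\le h_j(0)(a_T+1)$. By (A.5), $\lim_{T\to\infty}a_T\ge1/(e-1)$. Hence $h_j\le e\,h_j(0)$ on $[0,\infty)$. A probability density on $[0,\infty)$ bounded by $c$ has mean at least $1/(2c)$, so
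$$h_j(0)\,v_j'\bar z\ge1/(2e).$$

Apply the divergence theorem on $\mathcal K_J$ to the field $\varphi(w)\bar z$, whose divergence is $-\bar w'w\,\varphi(w)$. Gaussian decay removes the contribution at infinity. We obtain
$$\|\bar w\|^2=\sum_{j\in J}h_j(0)\,v_j'\bar z\ \ge\ K/(2e). \tag{A.6}$$

*Step 3: the statistical dimension.* Let $V(w)$ be the $s$-dimensional volume of $\{y:(w',y')'\in\mathcal K_J\}$; for $s=0$, this is the indicator of $\mathcal K_J$. Let $\mathcal F$ be the projection of $\mathcal K_J$ onto $\mathbb R^q$. Since $\mathcal K_J$ is a convex cone, $V$ is positively homogeneous of degree $s$, and $V(w+b)\ge V(w)$ for $b\in\mathcal F$. By Farkas' lemma,
$$\mathcal C_J=\{\xi:b'\xi\ge0\text{ for all }b\in\mathcal F\}.$$

Let $A$ have density proportional to $V\varphi$, which is the $w$-marginal of $\nu$. Polar coordinates give $\mathrm E\|A\|^2=q+s$. Let $G$ be an independent standard normal vector in $\mathbb R^q$, and put
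$$S=A+G,\qquad U=A-G,\qquad\xi=\mathrm E[U\mid S].$$
Given $S$, the density of $U$ is proportional to $V((S+U)/2)e^{-\|U\|^2/4}$. Fix a non-zero $b\in\mathcal F$. At a point with $b'U>0$, this density is at least as large as at the mirror image in $b^\perp$. Thus $b'\xi\ge0$, and so $\xi\in\mathcal C_J$ almost surely.

Let $\sigma^2=\mathrm E\|\xi\|^2$. Since $\mathrm E[\xi]=\bar w$, (A.6) gives $\sigma^2\ge K/(2e)\ge2s$. Moreover,
$$-2\,\mathrm E[G'\xi]=\mathrm E[(U-S)'\xi]=\sigma^2-\mathrm E[S'U]=\sigma^2-s\ge\sigma^2/2.$$
On the other hand, $-G'\xi\le\|\Pi_{\mathcal C_J}(-G)\|\,\|\xi\|$. The Cauchy–Schwarz inequality gives $\sigma^2/4\le\sigma\,\delta(\mathcal C_J)^{1/2}$. Hence $\delta(\mathcal C_J)\ge\sigma^2/16\ge K/(32e)$. □

PROOF OF LEMMA 4.1. Pass to a minimal positively dependent subfamily and rescale it. We obtain $v_1,\dots,v_k$ with sum zero, any $k-1$ of which are linearly independent. Identify the span of the $u_j$ with $\mathbb R^s$, where $s\le m+1$. If $k\le s+t$, take all indices; the probability in the lemma is then zero. Assume from now on that $k>s+t$.

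*Step 1: a random subspace meets $\mathcal C_J$.* Let $\Gamma$ be a $(t-1)\times q$ matrix with independent standard normal entries. We claim that some $J$ with $|J|\le K$ satisfies
$$\mathrm P[\ker\Gamma\cap\mathcal C_J\ne\{0\}]\ge1/2. \tag{A.7}$$
If $k\le K$, let $J$ contain all indices. Adding a constant to all the $\lambda_j$ shows that $\mathcal C_J$ is a linear space. Its dimension is $k-1-s\ge t$, so (A.7) holds.

If $k>K$, take $J$ from Lemma A.1. The span of $\mathcal C_J$ has dimension at most $K$. Since $t=o(K)$, we have $K/(32e)\ge t+5\sqrt K$ for large $m$. Applying (F2) within that span gives (A.7).

*Step 2: a small subsystem with a large solid angle.* On the event in (A.7), the cone
$$\Big\{\lambda\in[0,\infty)^J:\ \sum_j\lambda_ju_j=0,\ \ \Gamma\sum_j\lambda_jg_j=0\Big\}$$
has an extreme ray on which $\sum_j\lambda_jg_j\ne0$. Let $I$ be its support. By extremality, the solutions in $\mathbb R^I$ of the two displayed equations form a line. Removing the $t-1$ scalar equations involving $\Gamma$ leaves a solution space of dimension at most $t$. Therefore
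$$|I|\le s+t\qquad\text{and}\qquad\dim\mathcal C_I\le t.$$

There are at most $2^K$ subsets of $J$. So, for one fixed $I$ with these two properties, $\ker\Gamma$ meets $\mathcal C_I\setminus\{0\}$ with probability at least $2^{-K-1}$. The span $E$ of $\mathcal C_I$ must have dimension $t$, since otherwise $\Gamma$ is almost surely injective on it. Then $\ker\Gamma\cap E$ is a uniformly random line of $E$. The fraction $\beta$ of the unit sphere of $E$ covered by $\mathcal C_I$ thus satisfies
$$\beta\ge2^{-K-2}. \tag{A.8}$$

*Step 3: the dual cone has small probability.* Let $W_E$ be the projection of $W$ onto $E$, and let
$$\mathcal F=\{w\in E:\xi'w\ge0\text{ for all }\xi\in\mathcal C_I\}.$$
The event in the lemma implies $W_E\in\mathcal F$. Put $\varepsilon=\mathrm P[W_E\in\mathcal F]$, and assume $\varepsilon>0$.

The conditional density $f_0$ of $W_E$ given $W_E\in\mathcal F$ is at most $L^t/\varepsilon$. By the Cauchy–Schwarz inequality, its mean $w_0$ satisfies $\|w_0\|\le\varepsilon^{-1/2}$. The functions
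$$f(x)=f_0(w_0-x),\qquad g(\xi)=\varepsilon L^{-t}e^{-\xi'w_0}\,\mathbb I_{[\xi\in\mathcal C_I]}$$
satisfy the hypothesis of (F3), because $x'\xi\le w_0'\xi$ whenever $w_0-x\in\mathcal F$ and $\xi\in\mathcal C_I$. Writing $\kappa_t$ for the volume of the unit ball of $E$, we get
$$(2\pi L)^t\ \ge\ \varepsilon\int_{\mathcal C_I}e^{-\|\xi\|/\sqrt\varepsilon}\,d\xi\ =\ \beta\,t!\,\kappa_t\,\varepsilon^{1+t/2}\ \ge\ \beta\,(2\sqrt t/e)^t\,\varepsilon^t.$$
The last step uses $t!\ge(t/e)^t$, $\kappa_t\ge(2/\sqrt t)^t$, and $t\ge2$. By (A.8) and the choice of $t$, we have $\beta^{-1/t}\le m^{1/4}$. Hence $\varepsilon\le\pi eL\,m^{1/4}/\sqrt t$. □

PROOF OF THEOREM 4.2. By enlarging $C$, we may assume that $m$ is large enough for Lemma 4.1. By affine invariance, we may assume that $W$ is standardized.

Let $\tau>\sup_zHD(z,\mathrm P)$. Every point lies in a closed halfspace of probability less than $\tau$, hence also in a slightly larger open one of probability less than $\tau$. The complement of a large cube is covered by $2d$ such open halfspaces. By compactness of the cube, finitely many such halfspaces $\{r_j<0\}$ cover $\mathbb R^d$. By Farkas' lemma, after discarding some and rescaling the others, $\sum_{j=1}^kr_j=-1$.

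Write $r_j(w,y)+1/k=g_j'w+u_j'(y',1)'$, with $u_j\in\mathbb R^{m+1}$. The vectors $(g_j',u_j')'$ are non-zero and have sum zero. Let $I$ be given by Lemma 4.1. Outside an event of probability at most $\pi eL\,m^{1/4}/\sqrt t$, some $j\in I$ has $r_j(Z)\le-1/k$. Consequently,
$$1-\pi eL\,m^{1/4}/\sqrt t\ \le\ \sum_{j\in I}\mathrm P[r_j(Z)<0]\ \le\ (m+1+t)\,\tau.$$
Since $t$ is of exact order $m/\log m$, this gives $\tau\ge(1-C/\log m)/m$, with $C$ depending only on $L$. Letting $\tau$ decrease to $\sup_zHD(z,\mathrm P)$ proves (4.3). The last assertion follows from (2.2). □
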